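\documentclass[fleqn,12pt]{article}
\usepackage{geometry,mathtools,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathbb G}
\newcommand{\W}{\mathsf W}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\dint}{\mathrm d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\osc}{osc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Dimension-invariant Gaussian and bootstrap approximation of the uniform errors of the empirical spatial distribution function and the spatial depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $\sqrt n$ times the uniform error, over the entire space, of the empirical spatial distribution function of $n$ iid observations in $\R^d$ or a separable Hilbert space. We prove that its law is within Wasserstein distance $Cn^{-1/8}\log^2n$ of the law of a Gaussian supremum, and that Efron's bootstrap estimates it with expected error at most $Cn^{-1/10}\log^2n$. The constant $C$ is absolute, and nothing is assumed about the dimension or the distribution. For distributions without atoms, the same holds for the spatial depth at a slower polynomial rate. The empirical process itself has no Gaussian approximation that is uniform in the dimension, and a dimension-invariant Rademacher bound alone does not imply such results.
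\end{abstract}

\section{Introduction}
Let $X,X_1,X_2,\ldots$ be iid with law $P$ on a real separable Hilbert space $\H$, which may be $\R^d$, and let $\widehat P_n$ be the empirical measure of $X_1,\ldots,X_n$. We write $\cS_v=v/\|v\|$ for the spatial sign, with $\cS_0=0$. For a finite signed measure $\mu$, put
\[S^\mu_x=\int\cS_{x-w}\,\dint\mu(w),\qquad x\in\H.\]
The spatial distribution function is $S_x=S_x^P$, its estimator is $\widehat S_x=S_x^{\widehat P_n}$, and the spatial depth with respect to a probability measure $Q$ is $D_S(x,Q)=1-\|S_x^Q\|$. Our subject is the distribution of the two Kolmogorov--Smirnov statistics
\[T_n=\sqrt n\sup_{x\in\H}\|\widehat S_x-S_x\|,\qquad U_n=\sqrt n\sup_{x\in\H}|D_S(x,\widehat P_n)-D_S(x,P)|.\]

Spatial distribution functions and quantiles go back to Chaudhuri (1996) and Koltchinskii (1997), and the depth to Vardi and Zhang (2000) and Serfling (2002). Koltchinskii (1997) proved a Donsker theorem for fixed $d$. In Hilbert spaces, Chakraborty and Chaudhuri (2014) obtained limit theorems with $x$ restricted to a finite-dimensional subspace or, under entropy and inverse moment conditions, to a compact set. Recently, Gnettner, Yeon and Kokoszka (2026) showed that $\E U_n\le\E T_n\le4\sqrt\pi$ for every $d$ and every $P$.

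\paragraph*{Motivation and contribution}
The last bound gives the order of the error. To calibrate a confidence band or a test, one needs its quantiles. A limit theorem for fixed $P$ justifies the bootstrap only beyond a sample size that may depend on $P$ and $d$. We ask whether the bootstrap is as insensitive to the dimension as the rate is.

The general theory leaves this open. The uniform bootstrap theorem of Gin\'e and Zinn (1991) requires a uniform Donsker class, and the spatial signs do not form one in infinite dimension. The approximations of Chernozhukov, Chetverikov and Kato (2014, 2016) require an entropy that is small relative to $n$, whereas here it grows with $d$. Results for Hilbert norms, such as those of Chakraborty and Das (2026), cover a single point $x$. Moreover, the answer is not a formal consequence of the rate. Single ReLU neurons also have a dimension-invariant Rademacher complexity, but their bootstrap bands can have coverage tending to zero (Remark~\ref{rem}).

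We show that the answer is affirmative for the spatial signs. Theorem~\ref{thmT} gives Gaussian and bootstrap approximations of $T_n$ in Wasserstein distance, at polynomial rates that hold uniformly over all $\H$ and all $P$. Theorem~\ref{thmU} does the same for $U_n$ when $P$ has no atoms, a condition that cannot be dropped. The resulting confidence bands are valid and not conservative, up to a vanishing change of the critical value (Corollary~\ref{cor}).

The proof splits $\H$ into a subspace of dimension $O(n^{1/4})$ and its orthogonal complement. One subspace works for all locations and scales. The complement cannot be discarded, because it may carry the entire statistic. However, its directions enter linearly up to a small error, and rotation invariance lets us maximize over them exactly. A Lindeberg argument then applies to the finite maximum of convex functions that remains.

Several ingredients have precedents. The centers that define the subspace form a density net in the sense of Chan, Dinitz and Gupta (2006). Keeping the distance to a subspace as an extra coordinate is a device from coreset theory (Sohler and Woodruff, 2018). Lindeberg's method for smoothed maxima is due to Chatterjee (2005), and exchangeability was used in that setting by Deng and Zhang (2020). The resampling step adapts arguments of Politis and Romano (1994) and Bickel, G\"otze and van Zwet (1997). Lemma~\ref{proj} builds on the Gaussian projections of Gnettner et al.\ (2026).

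\section{Results}
Throughout, $n\ge2$, and $C$ denotes absolute constants that may change from line to line. We write $\mu f=\int f\,\dint\mu$, $\|\mu\|_S=\sup_x\|S^\mu_x\|$ and $\G_n=\sqrt n(\widehat P_n-P)$. The $\epsilon_i$ are independent Rademacher variables.

Let $\D\subseteq\H$ be a countable dense set containing the atoms of $P$. Let $(G_x)_{x\in\D}$ be a centered $\H$-valued Gaussian process with the covariance of $(\cS_{x-X})_{x\in\D}$, and put
\[T=\sup_{x\in\D}\|G_x\|,\qquad U=\sup_{x\in\D}|\langle\cS_{S_x},G_x\rangle|.\]
The bootstrap statistics $T_n^*$ and $U_n^*$ are defined like $T_n$ and $U_n$, with $P$ replaced by $\widehat P_n$ and the sample replaced by $n$ draws from $\widehat P_n$. The Wasserstein distance between two laws on $\R$ is denoted by $\W$. It is the $L^1$ distance of their distribution functions, and also the largest difference of expectations of $1$-Lipschitz functions. In $\W^*$, the law of the first argument is conditional on the sample.

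The proof of Lemma 2.2 of Gnettner et al.\ (2026) shows that, for all fixed points $w_1,\ldots,w_m$,
\begin{equation}\label{rad}
\E\sup_x\Big\|\sum_{i=1}^m\epsilon_i\cS_{x-w_i}\Big\|^2\le4\pi m.
\end{equation}
This holds in every $\H$, since a rotation fixing the $w_i$ moves $x$ into a fixed subspace of dimension at most $m+1$. Symmetrization and the bounded differences inequality give
\begin{equation}\label{tail}
\E T_m^2\le16\pi,\qquad\P(T_m>4\sqrt\pi+t)\le e^{-t^2/2}\qquad(m\ge1,\ t>0).
\end{equation}
The central limit theorem on finite subsets of $\D$ and Fatou's lemma give $\E T^2\le16\pi$.

\begin{Theorem}\label{thmT}
For every separable Hilbert space $\H$ and every law $P$ on $\H$,
\[\W(T_n,T)\le\frac{C\log^2n}{n^{1/8}},\qquad\E\,\W^*(T_n^*,T)\le\frac{C\log^2n}{n^{1/10}}.\]
\end{Theorem}

\begin{proof}
We introduce a functional that also serves for the depth. For $\Lambda\ge0$, a law $Q$ and a bounded map $x\mapsto Z_x\in\H$, let
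\[\Phi^Q_\Lambda(Z)=\sup_x\sup_{\|u\|\le1}\Big\{|\langle u,Z_x\rangle|-\Lambda\big(\|S_x^Q\|-\langle u,S^Q_x\rangle\big)\Big\}.\]
Then $0\le\Phi^Q_\Lambda(Z)\le\sup_x\|Z_x\|$ and
\begin{equation}\label{lip}
|\Phi^Q_\Lambda(Z)-\Phi^{Q'}_\Lambda(Z')|\le\sup_x\|Z_x-Z'_x\|+2\Lambda\|Q-Q'\|_S.
\end{equation}
For $Z=S^\mu$ we write $\Phi^Q_\Lambda(\mu)$. In this case $x$ may be restricted to any dense set containing the atoms of $Q$. Indeed, at any other point $S^Q$ is continuous, and $S^\mu_x$ is the midpoint of the limits of $S^\mu$ along two sequences approaching $x$ from opposite directions. This also settles measurability.

Let $\cL_m(P)$ be the law of $\Phi^P_\Lambda(\G_m)$, and let $\cL_\infty(P)$ be the law of $\Phi^P_\Lambda(G)$. For $\Lambda=0$, the laws $\cL_n(P)$, $\cL_n(\widehat P_n)$ and $\cL_\infty(P)$ are those of $T_n$, of $T_n^*$ given the sample, and of $T$. The claim is therefore a case of Lemma~\ref{main} below.
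\end{proof}

\begin{Theorem}\label{thmU}
For every separable Hilbert space $\H$ and every law $P$ on $\H$ without atoms,
\[\W(U_n,U)+\E\,\W^*(U_n^*,U)\le Cn^{-1/400}.\]
\end{Theorem}

\begin{proof}
Put $s=n^{-32/400}$ and $\Lambda=n^{34/400}$. All means involved are bounded, so we may assume that $s\le1/4$. For the moment, suppose only that no atom of $P$ has mass above $1/n$.

For $\|z\|<1$, the function $x\mapsto\E(\|x-X\|-\|X\|)-\langle z,x\rangle$ is convex, continuous and coercive. At a minimizer $x$, its directional derivatives show that $\|S_x-z\|\le P(\{x\})$. Since $S$ is continuous away from the atoms,
\begin{equation}\label{onto}
\text{there is }x'\in\D\text{ with }\|S_{x'}-z\|\le1/n.
\end{equation}
For a bounded map $Z$ on $\D$, put $M=\sup_x\|Z_x\|$ and
\begin{align*}
\Gamma(Z)&=\sup\{|\langle\cS_{S_x},Z_x\rangle|:\|S_x\|\ge s\},\\
\Omega(Z,h)&=\sup\{\|Z_x-Z_{x'}\|:\|S_x-S_{x'}\|\le h\}.
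\end{align*}
We claim that
\begin{equation}\label{compare}
\Phi^P_\Lambda(Z)\le\Gamma(Z)+\sqrt2\,M^{3/2}(\Lambda s)^{-1/2}+\Omega(Z,4s)+M/(ns).
\end{equation}
Only pairs $(x,u)$ with $\|S_x\|-\langle u,S_x\rangle\le M/\Lambda$ matter. If $\|S_x\|\ge s$, such a pair has $\|u-\cS_{S_x}\|^2\le2M/(\Lambda s)$, and the first two terms bound $|\langle u,Z_x\rangle|$. If $\|S_x\|<s$ and $Z_x\ne0$, apply \eqref{onto} with $z=2s\cS_{Z_x}$. Then $\|S_{x'}\|\ge s$, $\|S_x-S_{x'}\|\le4s$ and $\|\cS_{S_{x'}}-\cS_{Z_x}\|\le1/(ns)$. Hence $\|Z_x\|\le\Gamma(Z)+\Omega(Z,4s)+M/(ns)$, which proves \eqref{compare}.

Now let $Z=S^{\G_n}$. We have
\[-|\langle\cS_{S_x},Z_x\rangle|\le\sqrt n\big(\|\widehat S_x\|-\|S_x\|\big)=\sup_{\|u\|\le1}\Big\{\langle u,Z_x\rangle-\sqrt n\big(\|S_x\|-\langle u,S_x\rangle\big)\Big\}.\]
As $\Lambda\le\sqrt n$, it follows that $U_n\le\Phi^P_\Lambda(\G_n)$. Conversely, the inequalities $0\le\|a+b\|-\|a\|-\langle\cS_a,b\rangle\le\|b\|^2/(2\|a\|)$ give $\Gamma(Z)\le U_n+T_n^2/(2s\sqrt n)$. By \eqref{tail}, \eqref{compare} and Lemma~\ref{proj}(b),
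\[\E|\Phi^P_\Lambda(\G_n)-U_n|\le C\Big((\Lambda s)^{-1/2}+s^{1/32}+n^{-1/4}+\frac1{s\sqrt n}\Big)\le Cn^{-1/400}.\]
Since $\Gamma(G)\le U\le\Phi^P_\Lambda(G)$, the same bound holds for $\E|\Phi^P_\Lambda(G)-U|$.

If $P$ has no atoms, all atoms of $\widehat P_n$ have mass $1/n$ almost surely. So the last display also applies, conditionally, to $U_n^*$. Lemma~\ref{main} completes the proof, because $(1+\Lambda)n^{-1/10}\log^2n\le Cn^{-1/400}$.
\end{proof}

\begin{Corollary}\label{cor}
Let $\alpha\in(0,1)$, let $\widehat q$ be the conditional $(1-\alpha)$-quantile of $T_n^*$, and let $\eta_n=(Cn^{-1/10}\log^2n)^{1/3}$ for a suitable absolute constant $C$. For every $\H$ and $P$,
\[\P(T_n\le\widehat q+\eta_n)\ge1-\alpha-2\eta_n,\qquad\P(T_n<\widehat q-\eta_n)\le1-\alpha+2\eta_n.\]
If $P$ has no atoms, the same holds for $U_n$ and $U_n^*$ with $\eta_n=Cn^{-1/1200}$.
\end{Corollary}

\begin{proof}
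Let $H$ and $H^*$ be the distribution function of $T_n$ and the conditional one of $T_n^*$. By Theorem~\ref{thmT} and Markov's inequality, $\int|H-H^*|\le\eta_n^2$ with probability at least $1-\eta_n$. On this event, $H^*(t)\le H(t+\eta_n)+\eta_n$ for all $t$, and likewise with $H$ and $H^*$ exchanged. Thus $H(\widehat q+\eta_n)\ge1-\alpha-\eta_n$, so $\widehat q+\eta_n$ is at least the $(1-\alpha-\eta_n)$-quantile of $T_n$. On the same event, $T_n<\widehat q-\eta_n$ implies $H(T_n)<1-\alpha+\eta_n$, which has probability at most $1-\alpha+\eta_n$. For $U_n$, use Theorem~\ref{thmU}.
\end{proof}

\begin{Lemma}\label{main}
For every $\H$, $P$ and $\Lambda\ge0$,
\begin{align*}
\W(\cL_n(P),\cL_\infty(P))&\le C(1+\Lambda)n^{-1/8}\log^2n,\\
\E\,\W(\cL_n(\widehat P_n),\cL_\infty(P))&\le C(1+\Lambda)n^{-1/10}\log^2n.
\end{align*}
\end{Lemma}

\begin{proof}
Apply Lemma~\ref{double} to $\widehat P_{n^2}$, and Lemma~\ref{resample} with $N=n^2$ and $m\in\{n,2n\}$. This gives, for arbitrary $P$,
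\[\W(\cL_n(P),\cL_{2n}(P))\le C(1+\Lambda)n^{-1/8}\log^2n.\]
Sum this bound over the sample sizes $2^jn$, $j\ge0$. By Lemma~\ref{proj}(a) and \eqref{tail}, $\W(\cL_m(P),\cL_\infty(P))\to0$ as $m\to\infty$. The first claim follows.

For the second claim, let $m=\lceil n^{4/5}\rceil$ and pass through the laws
\[\cL_n(\widehat P_n),\quad\cL_\infty(\widehat P_n),\quad\cL_m(\widehat P_n),\quad\cL_m(P),\quad\cL_\infty(P).\]
The first claim holds for every law, so it controls the first, second and fourth steps. Lemma~\ref{resample} controls the third. The total is at most $C(1+\Lambda)(m^{-1/8}\log^2n+\sqrt{m/n})$.
\end{proof}

The next lemma is the core of the argument.

\begin{Lemma}\label{double}
If $P$ is supported on at most $n^2$ points, then
\[\W(\cL_n(P),\cL_{2n}(P))\le C(1+\Lambda)n^{-1/8}\log^2n.\]
\end{Lemma}

\begin{proof}
Put $k=\lceil n^{1/4}\rceil$ and $f_{x,u}(w)=\langle u,\cS_{x-w}\rangle$ for $x\in\H$ and $\|u\|\le1$.

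\emph{Step 1: centers.} Let $d_k(x)$ be the radius of the smallest closed ball around $x$ with mass at least $1/k$. Go through the support points in increasing order of $d_k$, and select a point if its ball is disjoint from the balls already selected. This yields a set $\mathcal C$ of at most $k$ centers. Let $\rho(w)$ be the distance from $w$ to $\mathcal C$.

Every support point $y$ satisfies $\rho(y)\le2d_k(y)$. The ball of an arbitrary $x\in\H$ contains a support point $y$, and $d_k(y)\le2d_k(x)$. Hence $\rho(x)\le5d_k(x)$. Consequently $\|x-w\|\ge d_k(x)$ implies $\rho(w)\le6\|x-w\|$, and
\begin{equation}\label{near}
P\{w:\rho(w)>6\|x-w\|\}\le1/k\qquad\text{for all }x\in\H.
\end{equation}

\emph{Step 2: the subspace.} Let $w^\circ$ be a center nearest to $w$. The operator $\int\cS_{w-w^\circ}\otimes\cS_{w-w^\circ}\,\dint P(w)$ has trace at most $1$. Let $V$ be spanned by $\mathcal C$ and the $k$ leading eigenvectors of this operator. If $\dim V^\perp\le1$, replace $V$ by $\H$. Then $\dim V\le2k+1$. Let $w_V$ be the projection of $w$ onto $V$, and let $\omega(w)$ be the projection of $\cS_{w-w^\circ}$ onto $V^\perp$. We have
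\begin{equation}\label{flat}
w=w_V+\rho(w)\omega(w),\qquad\|\omega\|\le1,\qquad\sup_{\|a\|\le1}P\langle a,\omega\rangle^2\le1/k.
\end{equation}
Parametrize the pairs $(x,u)$ by
\[x=y+ra,\qquad u=v+\lambda_1a+\lambda_2b.\]
Here $(a,b)$ ranges over the orthonormal pairs in $V^\perp$. Independently, $\theta=(y,r,v,\lambda_1,\lambda_2)$ ranges over $y,v\in V$, $r\ge0$ and $\|v\|^2+\lambda_1^2+\lambda_2^2\le1$. If $V=\H$, take $r,\lambda_1,\lambda_2,a,b$ all equal to zero.

\emph{Step 3: linearization.} Lift $x$ and $w$ to the points $\tilde x=(y,r,0,0)$ and $\tilde w=(w_V,0,\rho\|\omega\|,\rho)$ of $V\times\R^3$, and put $R=\|\tilde x-\tilde w\|$. With $0/0=0$, define the following functions of $w$:
\begin{gather*}
p_1=\frac{\langle v,y-w_V\rangle+\lambda_1r}{R},\qquad p_2=\frac\rho R,\qquad p_3=\frac rR,\\
t_1=\langle a,\omega\rangle,\qquad t_2=\langle u,\omega\rangle,\qquad z=\frac{\rho}{\sqrt{\|x-w\|^2+\rho^2}}.
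\end{gather*}
The $p_i$ depend on the parameters only through $\theta$. Each $p_i$ is the inner product of $\cS_{\tilde x-\tilde w}$ with a vector of norm at most $1$. Likewise, $z$ is a coordinate of $\cS_{(x,0)-(w,\rho)}$, up to sign. By \eqref{rad}, each of the classes formed by $f_{x,u},z,p_1,p_2,p_3$ satisfies condition \eqref{feature} of Lemma~\ref{chain}. So do the linear classes formed by $t_1$ and $t_2$.

With $q=1-2p_2p_3t_1$, direct calculation gives
\[\langle u,x-w\rangle=R(p_1-p_2t_2),\qquad\|x-w\|^2=R^2(q-p_2^2),\qquad z=p_2/\sqrt q.\]
Moreover $q>1/4$, since $2r\rho|t_1|\le(r^2+2\rho^2\|\omega\|^2)/\sqrt2\le R^2/\sqrt2$.

Fix a smooth $\kappa:\R\to[0,1]$ with $\kappa(z)=0$ for $|z|\le6/\sqrt{37}$ and $\kappa(z)=1$ for $|z|\ge0.99$. The function $\chi(z)=(1-\kappa(z)^2)/\sqrt{1-z^2}$, extended by zero for $|z|\ge1$, is smooth, and
\[f_{x,u}\,(1-\kappa(z)^2)=(p_1-p_2t_2)\,q^{-1/2}\chi(p_2/\sqrt q).\]
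Multiply the right side by a smooth cutoff that is $1$ for $q\ge1/4$ and $0$ for $q\le1/8$. It then becomes $F(p,t)$ for one universal function $F\in C^\infty(\R^5)$, evaluated in $[-1,1]^5$. Write
\[F(p,t)=F(p,0)+\nabla_tF(p,0)\cdot t+F_2(p,t).\]
On the cube, $|F_2|+\|\nabla F_2\|\le C\|t\|$. Since $t_2=\lambda_1\langle a,\omega\rangle+\lambda_2\langle b,\omega\rangle$, we obtain
\[f_{x,u}=\ell_{\theta,a,b}+f_{x,u}\kappa(z)^2+F_2(p,t),\qquad\ell_{\theta,a,b}=A_\theta+B_\theta\langle a,\omega\rangle+B'_\theta\langle b,\omega\rangle.\]
Here $A_\theta,B_\theta,B'_\theta$ are universal smooth functions of $(p,\lambda_1,\lambda_2)$.

Apply Lemma~\ref{chain} to $f_{x,u}\kappa(z)^2$, with features $(f_{x,u},z)$ and envelope $C\kappa(z)$. By \eqref{near}, $P\kappa(z)^2\le1/k$. Symmetrization and the contraction principle then give
\[\E\sup_x\widehat P_m\kappa(z)^2\le1/k+Cm^{-1/2}.\]
Apply Lemma~\ref{chain} also to $F_2(p,t)$, with features $(p,t)$ and envelope $C\|t\|$. By \eqref{flat},
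\[\E\sup\widehat P_m\|t\|^2\le2/k+2\E\|(\widehat P_m-P)(\omega\otimes\omega)\|_{\mathrm{HS}}\le2/k+2m^{-1/2}.\]
Therefore, for all $m\ge1$,
\begin{equation}\label{linear}
\E\sup_{\theta,a,b}|\G_m(f_{x,u}-\ell_{\theta,a,b})|\le C(k^{-1/2}+m^{-1/4})\log^2(2m).
\end{equation}
In addition, \eqref{near} and \eqref{flat} give $|Pf_{x,u}-PA_\theta|\le1/k+CP\|t\|\le Ck^{-1/2}$. It follows that $\|S_x\|-\langle u,S_x\rangle$ is within $Ck^{-1/2}$ of
\[g(\theta)=\sup_{\theta'}PA_{\theta'}-PA_\theta,\]
where $\theta'$ ranges over the parameters with the same $(y,r)$ as $\theta$.

\emph{Step 4: maximization over $V^\perp$.} For a signed measure $\mu$ on the support, let $M_\theta(\mu):\R^2\to V^\perp$ have the columns $\mu(B_\theta\omega)$ and $\mu(B'_\theta\omega)$. Let $\|\cdot\|_1$ denote the sum of the singular values. The singular value decomposition gives
\[\sup_{a,b}|\mu\ell_{\theta,a,b}|=|\mu A_\theta|+\|M_\theta(\mu)\|_1.\]

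\emph{Step 5: discretization of $\theta$.} Classify $\theta$ by the signs of $\lambda_i-j/n$ and $p_i(w)-j/n$, for all $i$, all integers $|j|\le n$ and all support points $w$. These signs are determined by those of at most $Cn^3$ polynomials of degree at most $4$ in at most $4k+5$ variables, namely $\lambda_i-j/n$, $Rp_i$ and $(Rp_i)^2-(j/n)^2R^2$. Any $N$ polynomials of degree at most $4$ in $D$ variables have at most $(CN)^D$ sign patterns (Matou\v sek, 2002, Theorem 6.2.1). So there are at most $\exp(Ck\log n)$ classes. Within a class, $A_\theta,B_\theta,B'_\theta$ vary by at most $C/n$ on the support.

For each class, choose a representative $\theta$ and both signs. Set $A_j(\mu)=\pm\mu A_\theta$ and $M_j=M_\theta$, and let $c_j$ be the infimum of $\Lambda g$ over the class. Define $\Psi_0$ and $\|\cdot\|_*$ as in Lemma~\ref{lind}, with $\log J\le Ck\log n$. The total variation of $\G_m$ is at most $2\sqrt m$. Hence Steps 3 and 4 give
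\[\E|\Phi^P_\Lambda(\G_m)-\Psi_0(\G_m)|\le C(1+\Lambda)n^{-1/8}\log^2n,\qquad m\in\{n,2n\}.\]
The variables $\xi_i=\delta_{X_i}-P$ satisfy $\|\xi_i\|_*\le C$. By \eqref{tail} and \eqref{linear}, $\E\|\G_m\|_*\le C$ for all $m\le2n$. Lemma~\ref{lind} with $\delta=n^{-1/8}$ and $\beta=n^{3/8}$ now finishes the proof.
\end{proof}

\begin{Lemma}\label{chain}
Let $P$ have finite support. Let $\phi_\iota$ be a family of functions with values in $[-1,1]^D$, $D\le5$, called features. Suppose that for every coordinate $j$, every $m$ and all points $w_1,\ldots,w_m$,
\begin{equation}\label{feature}
\E\sup_\iota\Big|\sum_{i=1}^m\epsilon_i\phi_{\iota,j}(w_i)\Big|\le4\sqrt m.
\end{equation}
Let the functions $h_\iota$ and the envelopes $e_\iota$ satisfy, pointwise,
\[|h_\iota|\le e_\iota,\qquad|h_\iota-h_{\iota'}|\le(e_\iota+e_{\iota'})\max_j|\phi_{\iota,j}-\phi_{\iota',j}|.\]
Then $\E\sup_\iota|\G_mh_\iota|\le C\log^2(2m)\,(\E\sup_\iota\widehat P_me_\iota^2)^{1/2}$.
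\end{Lemma}

\begin{proof}
If a coordinate class shatters $m$ points with margin $\gamma$, then \eqref{feature} gives $m\gamma\le4\sqrt m$. So its fat-shattering dimension at scale $\gamma$ is at most $16/\gamma^2$. We use the following result of Alon et al.\ (1997). If a $[-1,1]$-valued class has fat-shattering dimension at most $D'$ at scale $\gamma/4$, where $D'\ge1$ and $\gamma\le1$, then on any $m$ points it has a $\gamma$-cover in the maximum norm of logarithmic size at most $CD'\log^2(2m/\gamma)$.

Symmetrize, condition on the sample, and put $\sigma^2=\sup_\iota\widehat P_me_\iota^2$. For $0\le l\le l_0=\lceil\log_2\sqrt m\rceil$, choose a set of indices whose features form a $2^{-l}$-net on the sample. Its logarithmic size can be taken to be at most $C4^l\log^2(2m)$. Chain $h_\iota$ along these nets. The links at level $l$, including the starting functions at level $0$, have $L^2(\widehat P_m)$-norm at most $C2^{-l}\sigma$. By the sub-Gaussian maximal inequality, each level contributes at most $C\sigma\log(2m)$. The remainder after level $l_0$ is at most $2\sqrt m\,2^{-l_0}\sigma\le2\sigma$. Summing and taking expectations proves the claim.
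\end{proof}

\begin{Lemma}\label{lind}
Let $\xi_1,\xi_2,\ldots$ be iid centered elements of a finite-dimensional vector space, and put $\Sigma_m=m^{-1/2}\sum_{i\le m}\xi_i$. For $j\le J$, let $c_j\in\R$, let $A_j$ be a linear functional, and let $M_j$ be a linear map into the operators from $\R^2$ to a Hilbert space. Define
\begin{align*}
\Psi_0(\mu)&=\max_j\{A_j(\mu)+\|M_j(\mu)\|_1-c_j\},\\
\|\mu\|_*&=\max_j\{|A_j(\mu)|+\|M_j(\mu)\|_1\}.
\end{align*}
Suppose that $\|\xi_1\|_*\le K$ and that $\E\|\Sigma_m\|_*\le K$ for $m\le2n$. Then, for $\beta\ge1/\delta\ge1$ and a constant $C_K$ depending only on $K$,
\[\W(\Psi_0(\Sigma_n),\Psi_0(\Sigma_{2n}))\le C_K\Big(\delta+\frac{\log J}\beta+\frac{\beta+\delta^{-2}}{\sqrt n}\Big).\]
\end{Lemma}

\begin{proof}
Let $\psi(M)=\operatorname{tr}(\delta^2I_2+M^*M)^{1/2}$, which is the $\|\cdot\|_1$-norm of $M$ stacked on $\delta I_2$. Thus $\psi$ is convex, $1$-Lipschitz for $\|\cdot\|_1$, and within $2\delta$ of $\|M\|_1$. It is smooth, and for real $s$,
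\begin{align*}
\psi(M+sE)&=\frac1\pi\int_0^\infty\log\frac{D_\tau(s)}{\tau^4}\,\dint\tau,\\
D_\tau(s)&=\det\big((\tau^2+\delta^2)I_2+(M+sE)^*(M+sE)\big).
\end{align*}
The matrix in the determinant is a polynomial in $s$. For complex $s$ with $|\operatorname{Im}s|\,\|E\|_1<(\tau^2+\delta^2)^{1/2}$, it is symmetric with positive definite real part, hence invertible. So $D_\tau$ has degree at most $4$ and no zeros in this strip. On the real line this gives $|(\log D_\tau)'''|\le8\|E\|_1^3(\tau^2+\delta^2)^{-3/2}$. After integration, the third derivative of $s\mapsto\psi(M+sE)$ is at most $C\|E\|_1^3\delta^{-2}$ in absolute value.

Put $\psi_j=A_j+\psi\circ M_j-c_j$ and $\Psi=\beta^{-1}\log\sum_je^{\beta\psi_j}$. Then $\Psi$ is convex and $1$-Lipschitz for $\|\cdot\|_*$, and $|\Psi-\Psi_0|\le2\delta+\beta^{-1}\log J$. For $\|\nu\|_*\le2K$, let $g(s)=\Psi(\mu+s\nu)$ and $g_j(s)=\psi_j(\mu+s\nu)$. Write $[\,\cdot\,]$ for the average over $j$ with weights proportional to $e^{\beta g_j}$. Then $g'=[g_j']$ and
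\begin{align*}
g''&=[g_j'']+\beta[(g_j'-g')^2],\\
g'''&=[g_j''']+3\beta[(g_j'-g')g_j'']+\beta^2[(g_j'-g')^3].
\end{align*}
Since $g_j''\ge0$ and $|g_j'|\le2K$, we get $|g'''|\le C_K(\beta g''+\delta^{-2})$.

Up to an error of $C\delta$, it suffices to consider test functions $\varphi$ with $|\varphi^{(i)}|\le C\delta^{1-i}$ for $i=1,2,3$. For these, also $|(\varphi\circ g)'''|\le C_K(\beta g''+\delta^{-2})$. Let $h=n^{-1/2}$. By the integral form of Taylor's formula, the remainder of the second-order expansion of $\varphi(g(h))$ at $0$ is at most
\begin{equation}\label{taylor}
C_K\beta h\,\big(g(h)-g(0)-hg'(0)\big)+C_Kh^3\delta^{-2}.
\end{equation}

The variables $\nu_i=\xi_i$ and $\nu_i'=(\xi_{n+2i-1}+\xi_{n+2i})/\sqrt2$, $i\le n$, are independent and centered, with a common covariance. Replace them one at a time, expanding around
\[\mu_i=h(\nu_1+\cdots+\nu_{i-1}+\nu'_{i+1}+\cdots+\nu'_n).\]
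The terms of order at most two cancel in expectation. For $\mu=\mu_i$ and $\nu=\nu_i$ we have $\E g'(0)=0$. Convexity and the exchangeability of $\nu_1,\ldots,\nu_i$ give
\[\E\big(g(h)-g(0)\big)\le h\,\E\,\Psi'(\mu_i+h\nu_i)\nu_i=\frac hi\,\E\,\Psi'(\mu_i+h\nu_i)(\nu_1+\cdots+\nu_i)\le\frac{Kh}{\sqrt i}.\]
For $\nu=\nu_i'$, the same argument gives the bound $Kh/\sqrt{n-i+1}$. These bounds sum to at most $4K$. Summing \eqref{taylor} over $i$ therefore yields $C_K(\beta+\delta^{-2})/\sqrt n$.
\end{proof}

\begin{Lemma}\label{resample}
For every $P$ and $1\le m\le N$,
\[\E\,\W(\cL_m(\widehat P_N),\cL_m(P))\le C(1+\Lambda)\sqrt{m/N}.\]
\end{Lemma}

\begin{proof}
For a tuple $I=(I_1,\ldots,I_m)$ of indices in $\{1,\ldots,N\}$, put
\[\tau(I)=\Phi^P_\Lambda\Big(m^{-1/2}\sum_{l\le m}(\delta_{X_{I_l}}-P)\Big).\]
Let the $I_l$ be iid uniform. By \eqref{lip}, the conditional law of $\tau(I)$ given the sample is within $(\sqrt m+2\Lambda)\|\widehat P_N-P\|_S$ of $\cL_m(\widehat P_N)$. By \eqref{tail}, this has expectation at most $C(1+\Lambda)\sqrt{m/N}$.

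Keep the first occurrence of each index in $I$. Replace all later occurrences by distinct indices, drawn uniformly from those absent from $I$. By symmetry, the new tuple $I'$ is a uniform sample without replacement. Let $K_r$ be the number of indices occurring at least $r$ times in $I$. For $r\ge2$,
\[\E K_r\le N(m/N)^r/r!\le m^2/(N\,r!).\]
The $r$th occurrences involve $K_r$ distinct observations, and so do their replacements. Conditioning on the indices and using \eqref{lip} and \eqref{tail}, we get
\[\E|\tau(I)-\tau(I')|\le Cm^{-1/2}\sum_{r\ge2}\sqrt{\E K_r}\le C\sqrt{m/N}.\]

Let $H$ be the distribution function of $\cL_m(P)$. The conditional distribution function of $\tau(I')$ at $t$ is a U-statistic of order $m$ with mean $H(t)$. Its variance is at most $(m/N)H(t)(1-H(t))$ (Hoeffding, 1948). Finally, $\int\sqrt{H(1-H)}\,\dint t\le C$ by \eqref{tail}, because $0\le\Phi^P_\Lambda(\G_m)\le T_m$.
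\end{proof}

\begin{Lemma}\label{proj}
Let $P$ be arbitrary, let $Z^n_x=S_x^{\G_n}$ for $x\in\D$, and let $\Omega$ be as in the proof of Theorem~\ref{thmU}.
\begin{enumerate}
\item[(a)] $\cL_n(P)$ converges weakly to $\cL_\infty(P)$.
\item[(b)] For $0<s\le1$, $\E\,\Omega(Z^n,s)\le C(s^{1/8}+1/n)^{1/4}$ and $\E\,\Omega(G,s)\le Cs^{1/32}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $Y(w)=\sum_jY_j\langle w,e_j\rangle$, where $(e_j)$ is an orthonormal basis and the $Y_j$ are independent standard normal variables on an auxiliary probability space. Take a jointly measurable version. Define $\mathsf K:L^2(Y)\to\H$ by
\[\langle u,\mathsf Kh\rangle=\sqrt{\pi/2}\;\E_Y\big(Y(u)h\big).\]
Then $\|\mathsf K\|\le\sqrt{\pi/2}$ and $\cS_{x-w}=\mathsf K\sgn(Y(x)-Y(w))$.

Given $Y$, let $F_Y$ be the distribution function of $Y(X)$, and put $a_x^\pm=F_Y(Y(x)\pm)$. Let $\zeta_i$ be independent uniform variables on $[0,1]$. Given $Y$, the variables $a^-_{X_i}+\zeta_i(a^+_{X_i}-a^-_{X_i})$ are iid uniform. Denote their empirical process by $\mathbb B_n^Y$. Almost surely,
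\begin{equation}\label{repr}
Z^n_x=\mathsf K\big(\mathbb B^Y_n(a_x^+)+\mathbb B^Y_n(a_x^-)\big)\qquad\text{for all }x\in\D.
\end{equation}
Let $\osc(h)=\sup_{|a-a'|\le h}|\mathbb B^Y_n(a)-\mathbb B_n^Y(a')|$ for $0<h\le1$. On one interval of length $h$, symmetrization and the inequalities of L\'evy and Khintchine bound the fourth moment of the oscillation by $C(h^2+h/n)$. Summing over $\lceil1/h\rceil$ intervals gives, for each $Y$,
\begin{equation}\label{osc}
\E\osc(h)^4\le C(h+1/n).
\end{equation}

(a) In \eqref{repr}, round $a_x^\pm$ to multiples of $1/l$. The result has the form $\mathsf K_x\Xi_n$, where the $\mathsf K_x$ are uniformly bounded nonrandom operators and $\Xi_n=(\mathbb B_n^Y(j/l))_{j\le l}$. This $\Xi_n$ is a normalized sum of bounded, centered iid elements of the Hilbert space $L^2(Y;\R^{l+1})$. By \eqref{osc},
\[\E\sup_{x\in\D}\|Z_x^n-\mathsf K_x\Xi_n\|\le C(1/l+1/n)^{1/4}.\]
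By the central limit theorem in Hilbert space, $\Xi_n$ and any finitely many $Z_x^n$ converge jointly to a Gaussian $\Xi$ and the corresponding $G_x$. Fatou's lemma gives $\E\sup_x\|G_x-\mathsf K_x\Xi\|\le Cl^{-1/4}$. The map $\Xi\mapsto\Phi^P_\Lambda((\mathsf K_x\Xi)_x)$ is continuous. Now use \eqref{lip}, and let first $n$ and then $l$ tend to infinity.

(b) For all $v,v'\in\H$,
\begin{align*}
\|v-v'\|\,\|\cS_v-\cS_{v'}\|^2&\le2\langle\cS_v-\cS_{v'},v-v'\rangle,\\
\E_Y|\sgn Y(v)-\sgn Y(v')|&\le\|\cS_v-\cS_{v'}\|.
\end{align*}
For nonzero vectors at angle $\vartheta$, the inner product in the first line equals $(\|v\|+\|v'\|)(1-\cos\vartheta)$, and the second line reads $2\vartheta/\pi\le2\sin(\vartheta/2)$. If one vector is zero, both lines are immediate.

Let $\|S_x-S_{x'}\|\le s$. The first line gives $\E\|\cS_{x-X}-\cS_{x'-X}\|^2\le2s$. By the second line,
\[\Delta_Y=\E_X|\sgn(Y(x)-Y(X))-\sgn(Y(x')-Y(X))|\]
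satisfies $\E_Y\Delta_Y\le\sqrt{2s}$. Also $|a_x^\pm-a_{x'}^\pm|\le\Delta_Y\le2$. With $h=s^{1/8}$, \eqref{repr} and the Cauchy--Schwarz inequality give
\[\|Z^n_x-Z^n_{x'}\|^2\le C\,\E_Y\big((1+\Delta_Y/h)^2\osc(h)^2\big)\le C\big(\E_Y\osc(h)^4\big)^{1/2}.\]
The right side does not depend on $x$ or $x'$, so \eqref{osc} proves the first bound. The second follows from the central limit theorem on finite subsets of $\D$ and Fatou's lemma.
\end{proof}

\begin{Remark}\label{rem}
The following examples mark the limits of the results. Here $e_1,\ldots,e_d$ is the standard basis of $\R^d$.

(i) \emph{The process cannot be approximated.} Let $P$ be uniform on $\{\pm e_1,\ldots,\pm e_d\}$. Then $S_0^{\G_n}$ has at most $n$ nonzero coordinates, while $G_0\sim\mathrm N(0,I_d/d)$. As $d\to\infty$ with $n$ fixed, the distance of $G_0$ from the set of all such vectors tends to $1$ in probability. Hence no coupling is accurate uniformly in $d$, and the uniform Donsker property fails.

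(ii) \emph{The Rademacher bound is not enough.} On the unit ball, the functions $w\mapsto\max(\langle a,w\rangle,0)$ with $\|a\|\le1$ have Rademacher complexity at most $2/\sqrt n$. Let $P$ be uniform on $\{e_1,\ldots,e_d\}$. For a signed measure $\mu$ on these points, the supremum of $|\mu f|$ over the class is the larger of the Euclidean norms of the positive and negative parts of its weight vector. Let $d\to\infty$ and then $n\to\infty$. The empirical supremum tends to $1$, and the Gaussian one to $2^{-1/2}$. The bootstrap multiplicities are asymptotically Poisson with mean $1$, so the bootstrap supremum tends to $(1-e^{-1})^{1/2}<1$. Thus the coverage of the bootstrap band tends to zero.

Adjoining one balanced $\pm1$-valued function turns the first two limits into $\max(1,|N|)$ and $\max(2^{-1/2},|N|)$, with $N$ standard normal. So an entropy-free bound in terms of the variance of the Gaussian supremum, as stated in the preprint of Giessing (2023, Corollary 7), cannot hold for all bounded classes.

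(iii) \emph{Atoms must be excluded for the depth.} Let $P=(\delta_0+\delta_1)/2$ on $\R$, let $Z=2\sqrt n(\widehat P_n(\{0\})-1/2)$, and let $Z^*$ be its bootstrap version. Then $U_n=|Z|$, whereas
\[U_n^*=\max\big(\big||Z+Z^*|-|Z|\big|,\ |Z^*|/2\big).\]
In the limit, $Z$ and $Z^*$ are independent standard normal variables. The last expression is at most $|Z^*|$, and strictly smaller with positive probability. So the bootstrap is inconsistent.

(iv) \emph{What remains open.} In example (iii), $T_n=|Z|$ lies on a lattice of span $2/\sqrt n$, so $\W(T_n,T)$ is at least of order $n^{-1/2}$. The best uniform exponent for the Gaussian approximation of $T_n$ therefore lies between $1/8$ and $1/2$, and we do not determine it. The exponent in Theorem~\ref{thmU} has not been optimized. We claim no uniform bound in Kolmogorov distance, which is why Corollary~\ref{cor} shifts the critical value by $\eta_n$.
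\end{Remark}

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 615--631.

Bickel, P. J., G\"otze, F. and van Zwet, W. R. (1997). Resampling fewer than $n$ observations: gains, losses, and remedies for losses. \emph{Statist. Sinica} 7, 1--31.

Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. \emph{Ann. Statist.} 42, 1203--1231.

Chakraborty, N. and Das, S. (2026). Berry--Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463.

Chan, T.-H. H., Dinitz, M. and Gupta, A. (2006). Spanners with slack. In \emph{Algorithms -- ESA 2006}, 196--207. Springer.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

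Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. \emph{J. Amer. Statist. Assoc.} 91, 862--872.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. \emph{Stochastic Process. Appl.} 126, 3632--3651.

Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. \emph{Ann. Statist.} 48, 3643--3671.

Giessing, A. (2023). Gaussian and bootstrap approximations for suprema of empirical processes. arXiv:2309.01307.

Gin\'e, E. and Zinn, J. (1991). Gaussian characterization of uniform Donsker classes of functions. \emph{Ann. Probab.} 19, 758--782.

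Gnettner, F., Yeon, H. and Kokoszka, P. (2026). Dimension-invariant uniform consistency of the empirical spatial distribution function and its associated spatial depth estimator. arXiv:2607.16092.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. \emph{Ann. Statist.} 25, 435--477.

Matou\v sek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.

Serfling, R. (2002). A depth function and a scale curve based on spatial quantiles. In \emph{Statistical Data Analysis Based on the $L_1$-Norm and Related Methods}, 25--38. Birkh\"auser.

Sohler, C. and Woodruff, D. P. (2018). Strong coresets for $k$-median and subspace approximation: goodbye dimension. In \emph{Proc. 59th IEEE FOCS}, 802--813.

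Vardi, Y. and Zhang, C.-H. (2000). The multivariate $L_1$-median and associated data depth. \emph{Proc. Natl. Acad. Sci. USA} 97, 1423--1426.

\endgroup
\end{document}
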